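# Online Packet Scheduling under Adversarial Jamming: The Limits beyond a Single Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Jurdziński, Kowalski and Loryś showed that, on a single adversarially jammed link, an online scheduler can secure more than a third of the offline throughput. If the packet lengths are pairwise divisible, double speed secures all of it. We prove that neither guarantee survives a second link.

In our setting, packets of $k$ lengths are forwarded to the root of a tree of depth $n$. Buffers are unbounded, and each link is jammed separately. We determine the optimal relative throughput of deterministic algorithms without speed-up, for every tree and every finite set of lengths. It equals $1/\min\{k,n+1\}$ for divisible lengths, and its infimum over all sets of lengths is $1/(2n+1)$.

With speed-up $s\ge1$ and depth $n\ge2$, the optimal relative throughput in the worst case over sets of lengths is $1/(1+\Theta(n/s))$. This holds even for randomized algorithms against an oblivious adversary. Finally, in the worst case over $k$ divisible lengths, the speed-up needed for relative throughput $1$ is exactly $k$ on every tree of depth at least two, compared with $2$ on one link.

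## 1 Introduction

**Motivation.** Data collected by small wireless devices seldom reach their destination in one hop. They are relayed towards a base station, and any link on the way may be jammed. For one link, the theory is reassuring: ignorance of future errors costs a small constant factor, and a small constant speed-up removes the loss. One would like the same guarantees for a whole route. However, a relay faces an additional difficulty. The packets it chooses to forward must also fit between the errors on later links.

**Our Approach.** We start from the two results of Jurdziński, Kowalski and Loryś [5]. Let $\ell_1<\dots<\ell_k$ be the packet lengths and let $\rho_{i,j}=\ell_i/\ell_j$. Their first result is that the optimal deterministic relative throughput of one link is
$$\min_{j<i}\frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}}\in(1/3,1/2].$$
Their second result is that speed-up $2$ gives relative throughput $1$ for divisible lengths. This speed-up is optimal for deterministic algorithms [1].

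Since these constants cannot be improved, we ask how far their scope can be enlarged. We keep the link model of [5], arrange the links in a tree directed towards its root, and count the packets that reach the root. Our impossibility results hold for centralized algorithms, even on a path with all packets injected at its first node. Our algorithms use only local information.

**Our Contribution.** For a speed-up $s\ge1$ and $i\ge j$, define
$$\delta_{i,j}(s)=\frac{\rho_{i,j}}{\lfloor s\rho_{i,j}\rfloor},\qquad
R_n(s)=1+\max_{\substack{1\le r\le n\\ 1\le j<i_1<\dots<i_r\le k}}\ \sum_{h=1}^r\delta_{i_h,j}(s).\tag{1}$$

We prove that, on every tree of depth $n$, the optimal relative throughput of deterministic algorithms without speed-up is exactly $1/R_n(1)$ (Section 3). The formula of [5] is the case $n=1$. On one link the answer is determined by the worst pair of lengths. On $n$ links, up to $n+1$ lengths act together, and the losses on successive links add up. The matching algorithm needs no advance knowledge of the lengths, the tree or the speed-up.

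We then show that no constant speed-up removes these losses, even with randomization (Section 4). For every $n\ge2$, $s\ge1$ and $\varepsilon>0$ we construct divisible lengths, whose number depends on $n$, $s$ and $\varepsilon$, on which every randomized algorithm with speed-up $s$ has relative throughput at most
$$\frac{2s}{2s+\lfloor n/2\rfloor}+\varepsilon .$$
Our deterministic algorithm always achieves at least $s/(s+2n)$. Thus, to keep a fixed fraction of the offline throughput for all sets of lengths, a speed-up linear in the depth is necessary and sufficient.

Finally, on every tree of depth at least two, speed-up $k$ gives relative throughput $1$ for any $k$ divisible lengths. No smaller speed-up does so for the lengths $1,k,\dots,k^{k-1}$. For example, with two links, double speed and lengths $1,3,9$, the relative throughput is at most $5/6$.

**Previous and related work.** Fernández Anta et al. [2] introduced the single-link problem and solved it for two lengths. The extension to $k$ lengths is due to [5]. Böhm et al. [1] gave an algorithm that reaches relative throughput $1$ with speed-up $4$ for arbitrary lengths. They also showed that deterministic algorithms need speed-up at least $(3+\sqrt5)/2$ for this purpose, and at least $2$ for divisible lengths. Speed-up for two lengths was studied in [7]. Parallel channels and machines, where each packet still makes only one hop, were considered in [3, 4].

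Routing towards a single destination is known as information gathering. It has been analyzed for lines and cycles with adversarially failing links [6], and for lines with bounded buffers [8]. Our buffers are unbounded, and the losses come from the differences between packet lengths. We are not aware of earlier multi-hop bounds in the model of [2, 5].

We build on several ideas from the single-link papers. The adversary of Section 3 uses the two kinds of phases from [2]. Sending the shortest length that is in sufficient supply comes from [5], as do the two ways of charging a packet and the recursive grouping of lengths. The critical times in our analysis adapt those of [1]. The new ingredients are the coupling of adversaries along a route, the proof that the charges collected along a route come from strictly increasing lengths, and the recursive adversary of Section 4.

## 2 Model

The network is a finite tree whose set of links $E$ is directed towards the root. Its *depth* $n$ is the largest number of links on a route. The sender of each link has an unbounded buffer. Links operate concurrently, and each carries one packet at a time. A packet arrives at the next link at the moment its transmission over the previous link is completed. It is *delivered* when it reaches the root.

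There are $k\ge2$ lengths $0<\ell_1<\dots<\ell_k$. A packet of length $\ell_i$ has *type* $i$. The *volume* of a set of packets is their total length. The lengths are *divisible* if $\rho_{i,j}$ is an integer whenever $i>j$.

**Arrival model.** Time is continuous and starts at $0$. The adversary injects packets at arbitrary times and at arbitrary non-root nodes.

**Link jamming errors.** The adversary chooses a set of error times for each link. Every bounded interval contains finitely many errors and injections.

An attempt to send a packet of length $\ell$, started at time $u$, is completed at $u+\ell$ if the link has no error in $(u,u+\ell)$. Otherwise it ends at the first such error. The sender learns this at once, and the whole packet remains to be sent. Attempts are never abandoned voluntarily. We regard an attempt as occupying a half-open interval $[u,v)$. An online decision at time $t$ may use all events up to and including $t$.

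**Efficiency metric: Relative throughput.** Let $L_A(t)$ be the volume delivered by $A$ by time $t$. The relative throughput of an online algorithm ALG is
$$\inf\ \liminf_{t\to\infty}\frac{L_{\rm ALG}(t)}{L_{\rm OFF}(t)} .$$
The infimum ranges over all arrival and error patterns, and all offline schedules OFF for these patterns with $L_{\rm OFF}$ unbounded. We use the lower limit because the limit need not exist. For a randomized algorithm the numerator is replaced by its expectation. The adversary is then *oblivious*: the patterns do not depend on the random choices.

**Resource augmentation — speed-up.** An algorithm with speed-up $s\ge1$ needs time $\ell/s$ for a packet of length $\ell$, on every link. OFF always has speed $1$.

Our adversaries build their patterns from consecutive periods, each ending with an error on every link. A link is *closed* in a period if its errors are less than $\ell_1/s$ apart, so that nothing crosses it.

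## 3 Packet scheduling over $n$ links

We begin with the upper bound on relative throughput without speed-up. On one link, an adversary can ensure that ALG sends only short packets, while OFF sends both those packets and a comparable volume of long ones. We repeat this on successive links, each time with a new and greater length. The same short packets then occupy ALG on every link, while OFF keeps everything it has gained.

Fix a deterministic algorithm ALG and indices $j<i_1<\dots<i_r$ attaining the maximum in (1) for $s=1$. Put $\lambda_0=\ell_j$ and $\lambda_h=\ell_{i_h}$. Let $e_1,\dots,e_r$ be consecutive links. Assume for now that OFF has a *spare* packet of length $\lambda_h$ at $e_h$ whenever it needs one. Certain other packets of OFF will be called *cargo*. Initially there is no cargo.

The adversary plays the following game in phases. If, at the start of a phase, OFF has no cargo at $e_1$, then a packet of length $\lambda_0$ is injected there and becomes cargo. The *index* of the phase is the largest $h\le r$ such that OFF has cargo waiting at $e_h$. During the phase, all other links are closed and $e_h$ has no error until the phase ends.

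- **Short phase.** If ALG starts a packet of length at least $\lambda_h$ on $e_h$ at the very beginning of the phase, the phase lasts $\lambda_{h-1}$. OFF sends its cargo over $e_h$.
- **Long phase.** Otherwise the phase lasts $\lambda_h$. OFF sends a spare packet of length $\lambda_h$ over $e_h$, and this packet becomes cargo.

By induction, at most one cargo packet waits at each $e_h$, and its length is at most $\lambda_{h-1}$. So the schedule of OFF is feasible.

**Lemma 1.** *During the game, ALG completes no packet of length at least $\lambda_h$ on $e_h$. After $K$ phases, let $V$ be the volume that OFF has carried across $e_r$. Let $x$ be the number of $\lambda_0$-packets injected in the game that ALG has carried across $e_r$. Then*
$$V\ge\lfloor K/r\rfloor\ell_1\qquad\text{and}\qquad V\ge R_n(1)\,x\lambda_0-r\ell_k .$$

*Proof.* In a short phase ALG completes nothing. In a long phase of index $h$, a packet of length at least $\lambda_h$ can only be started after the beginning of the phase, so it is jammed. This proves the first claim.

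A phase of index $h<r$ is followed by a phase of index $h+1$. Hence one of any $r$ consecutive phases has index $r$, which gives the first inequality.

Let $y_0$ be the number of $\lambda_0$-packets injected in the game. For $h\ge1$, let $y_h$ be the number of long phases of index $h$. Clearly $x\le y_0$. Each of the $x$ packets crossed $e_h$ in a long phase, so $x\le\lfloor\lambda_h/\lambda_0\rfloor y_h$. The total volume of cargo is therefore
$$\sum_{h=0}^r y_h\lambda_h\ \ge\ x\lambda_0\Bigl(1+\sum_{h=1}^r\frac{\lambda_h/\lambda_0}{\lfloor\lambda_h/\lambda_0\rfloor}\Bigr)=R_n(1)\,x\lambda_0 .$$
All but at most $r$ cargo packets have crossed $e_r$. ∎

**Theorem 1.** *On a tree of depth $n$, every deterministic online algorithm without speed-up has relative throughput at most $1/R_n(1)$. This holds even if all packets are injected at the first node of a longest route.*

*Proof.* First allow injections at any node. Play the game forever on the last $r$ links of a longest route. At the start of each phase, inject a spare packet at every $e_h$ where OFF has none. By Lemma 1, ALG delivers only packets of length $\lambda_0$. It delivers volume at most $\ell_k$ in one phase. Hence
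$$L_{\rm OFF}(t)\ge R_n(1)L_{\rm ALG}(t)-O(1)$$
at all times, and $L_{\rm OFF}$ is unbounded. In this case even the upper limit of the ratio is at most $1/R_n(1)$.

Now let $e_1,\dots,e_n$ be a longest route and allow injections only at $e_1$. The adversary works in rounds. A round with parameter $K$ has three steps.

1. For $h=r,r-1,\dots,1$, inject $K$ packets of length $\lambda_h$. Keep $e_1,\dots,e_{h-1}$ free of errors, and the other links closed, until OFF has moved these packets to $e_h$. They are the spare packets.
2. Play $K$ phases of the game on $e_1,\dots,e_r$.
3. Close $e_1,\dots,e_r$. Keep the remaining links free of errors until OFF has delivered the volume $V$ that it carried across $e_r$.

ALG cannot move this round's $\lambda_h$-packets across $e_h$, for any $h\ge 1$. Indeed, after their injection this link is closed outside Step 2, and Lemma 1 applies in Step 2.

Let $W$ be the volume injected in earlier rounds. At the end of the round,
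$$L_{\rm ALG}\le W+\frac{V+r\ell_k}{R_n(1)},\qquad L_{\rm OFF}\ge V\ge\lfloor K/r\rfloor\ell_1 .$$
Let $K$ grow from round to round so fast that $(W+r\ell_k)/V\to0$. The theorem follows. ∎

### 3.1 A matching algorithm

Our algorithm prefers short packets, but releases the packets of each length in batches of growing size. As a result it rarely switches between lengths, and it holds back few packets.

---

**Algorithm 1: Batch** (run separately on every link $e$)

1. For each type, order the packets by their arrival at $e$, breaking ties arbitrarily. Divide them into consecutive batches of $1,2,3,\dots$ packets.
2. A packet becomes *ready* when its whole batch has arrived. It ceases to be ready when it is completed on $e$.
3. Whenever no attempt is in progress and some packet is ready, start the earliest ready packet of the smallest type.

---

**Performance analysis of algorithm Batch.** Fix a speed-up $s\ge1$, the patterns, a schedule OFF and a time $t^*>0$. We compare the volumes delivered before $t^*$, where "before" always means strictly before. Unless OFF is mentioned, arrivals and completions refer to the execution of Batch. Constants in $O(\cdot)$ depend only on the tree and the lengths.

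For each link $e$ and type $i$ we define two times $c_e(i)\le d_e(i)$, working outwards from the root.

- If $e$ enters the root, then $d_e(i)=t^*$. Otherwise $d_e(i)=c_f(i)$, where $f$ is the link following $e$.
- The time $c_e(i)$ is the least $c\in[0,d_e(i)]$ such that, at every moment of $[c,d_e(i))$, some packet of type at most $i$ is ready at $e$. This interval may be empty.

The least such $c$ exists because each packet is ready on a half-open interval, and only finitely many packets are involved.

Both $c_e(i)$ and $d_e(i)$ are non-increasing in $i$. To see this by induction from the root, suppose that $d_e(i+1)\le d_e(i)$. Then $\min\{c_e(i),d_e(i+1)\}$ satisfies the condition defining $c_e(i+1)$, so $c_e(i+1)\le c_e(i)$.

Let $X_e$ consist, for all $j$, of the packets of type $j$ completed on $e$ before $d_e(j)$. Put $N=\max_e|X_e|$. Since $b$ batches contain $b(b+1)/2$ packets,
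$$\text{at most }\sqrt{2N}\text{ batches of type }j\text{ are finished on }e\text{ before }d_e(j).\tag{2}$$

Call a packet of type $j$ *exceptional* if, for some link $e$ and some $i\ge j$, it arrives at $e$ before $c_e(i)$ but is not completed on $e$ before $c_e(i)$. All other packets are *ordinary*.

**Lemma 2.**

1. *Suppose that an ordinary packet of type $j\le i$ arrives at $e$ before $c_e(i)$. Then it is completed before $c_f(i)$ on every link $f$ from $e$ to the root. In particular, it is delivered before $t^*$.*
2. *There are $O(\sqrt N)$ exceptional packets.*
3. *If Batch delivers volume $L$ before $t^*$, then $N=O(L+1)$.*

*Proof.* An ordinary packet that arrives at $e$ before $c_e(i)$ is completed there before $c_e(i)\le d_e(i)$. So it is either delivered before $t^*$, or arrives at the next link $f$ before $c_f(i)$. Part 1 follows by induction along the route.

For Part 2, fix $e$ and $j\le i$ with $c_e(i)>0$. By minimality of $c_e(i)$, there are moments arbitrarily close to it from below at which no packet of type at most $i$ is ready at $e$. Choose such a moment later than all arrivals and completions at $e$ that precede $c_e(i)$. At this moment, every batch of type $j$ that has fully arrived is finished.

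Let $b$ be the number of these batches. As $c_e(i)\le d_e(i)\le d_e(j)$, we have $b\le\sqrt{2N}$ by (2). The next batch has not fully arrived, so at most $b$ packets of type $j$ are waiting. Summing over $e$, $i$ and $j$ proves Part 2.

By Part 1 and the definition of $d_e$, every ordinary packet of $X_e$ is delivered before $t^*$. Thus $N\le L/\ell_1+O(\sqrt N)$, which gives Part 3. ∎

A *$j$-run* on $e$ is a maximal interval covered by attempts of Batch to send packets of type $j$ on $e$.

**Lemma 3.** *At most $1+k\sqrt{2N}$ of the $j$-runs on $e$ start before $d_e(j)$.*

*Proof.* When a $j$-run ends, either no packet of type $j$ is ready, or some shorter packet is ready. In the first case, the run has just finished a batch. In the second case, the batch of that shorter packet is finished by the time the next $j$-run starts.

So, if two consecutive $j$-runs start at $u$ and $u'$, a batch of some type $j'\le j$ is finished in $(u,u']$. Since $d_e(j)\le d_e(j')$, the claim follows from (2). ∎

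We now charge the packets delivered by OFF to packets of Batch. Let $p$ be a packet of type $i$ that OFF delivers before $t^*$. At least one of the following holds:

- **(a)** $p$ is injected at a link $e$ before $c_e(i)$;
- **(b)** OFF completes $p$ on some link $e$ at a time in $[c_e(i),d_e(i))$.

Indeed, OFF completes $p$ on its last link $e$ before $d_e(i)$. If (b) fails for $e$, this happens before $c_e(i)$. Then either $p$ was injected at $e$, giving (a), or OFF completed it on the preceding link $e'$ before $c_e(i)=d_{e'}(i)$. In the latter case we repeat the argument for $e'$.

For each $p$, fix one valid case and its link $e$. In case (a), charge $\ell_i$ to $p$ itself. In case (b), let $[u,v)$ be the successful attempt of OFF to send $p$ on $e$. Call $p$ *irregular* if $u<c_e(i)+\ell_k$ or some run on $e$ starts in $(u,v)$. Otherwise call it *regular*.

**Lemma 4.** *There are $O(\sqrt N+1)$ irregular packets. For each regular packet, there is a type $j\le i$ such that Batch completes at least $\lfloor s\rho_{i,j}\rfloor$ packets of type $j$ on $e$ during $(u,v]$.*

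*Proof.* At every moment of $[c_e(i)+\ell_k,d_e(i))$ some packet is ready at $e$, so an attempt of Batch is in progress. This attempt started in $[c_e(i),d_e(i))$, and hence has type at most $i$.

If $u<c_e(i)+\ell_k$, then $v\in[c_e(i),c_e(i)+2\ell_k)$. There are $O(1)$ such packets. For any other irregular packet, $(u,v)$ contains the start of a $j$-run with $j\le i$. This start precedes $d_e(i)\le d_e(j)$. The attempts of OFF on one link are disjoint, so Lemma 3 bounds the number of these packets.

For a regular packet, $[u,v)$ lies within a single $j$-run with $j\le i$. There is no error on $e$ in $(u,v)$. Hence the attempt of Batch in progress at $u$ is completed in $(u,u+\ell_j/s]$. Further completions follow at intervals of $\ell_j/s$ up to time $v=u+\ell_i$. This gives at least $\lfloor s\ell_i/\ell_j\rfloor$ completions. ∎

For each regular packet, choose exactly $\lfloor s\rho_{i,j}\rfloor$ of the packets given by Lemma 4. Charge $\delta_{i,j}(s)\ell_j$ to each of them, for a total of $\ell_i$. We say that these charges are made *on $e$ with label $i$*. Irregular packets make no charges.

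A packet of Batch receives at most one charge of kind (a). It also receives at most one labelled charge on each link, because the intervals $(u,v]$ on a link are disjoint. The next lemma is the key to the exact bound.

**Lemma 5.** *Let $p$ be an ordinary packet of type $j$ that receives a charge. Then Batch delivers $p$ before $t^*$, and the total charge to $p$ is at most $R_n(s)\ell_j$.*

*Proof.* Suppose that $p$ is charged on $e$ with label $i$. Then $i\ge j$, and $p$ is completed on $e$ in $[c_e(i),d_e(i))$. By Lemma 2(1) and the definition of $d_e(i)$, it is completed before $c_f(i)$ on every later link $f$, and it is delivered before $t^*$.

If $p$ is also charged on such a link $f$ with label $i'$, then it is completed on $f$ no earlier than $c_f(i')$. Hence $c_f(i')<c_f(i)$, which forces $i'>i$. So the labels received by $p$ strictly increase along its route. There are at most $n$ of them.

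Suppose that $p$ receives a charge of kind (a). By Lemma 2(1), it is completed before $c_f(j)$ on every link $f$ of its route, and it is delivered before $t^*$. By the same comparison, all its labels exceed $j$. The bound now follows from (1).

If $p$ receives no charge of kind (a), its first label may equal $j$. That label contributes $\delta_{j,j}(s)\ell_j\le\ell_j$, so the same bound holds. ∎

**Theorem 2.** *On every tree of depth $n$, algorithm Batch with speed-up $s\ge1$ satisfies*
$$L_{\rm OFF}(t)\le R_n(s)\,L_{\rm Batch}(t)+O\bigl(\sqrt{L_{\rm Batch}(t)}+1\bigr)$$
*for all patterns, all schedules OFF and all $t$. Its relative throughput is at least $1/R_n(s)\ge s/(s+2n)$.*

*Proof.* Choose $t^*>t$ such that neither schedule delivers a packet in $(t,t^*)$. By Lemma 5, ordinary packets receive a total charge of at most $R_n(s)L_{\rm Batch}(t)$. Each exceptional packet receives at most $(n+1)\ell_k$. By Lemmas 2 and 4, the charges to exceptional packets and the volume of irregular packets together amount to $O(\sqrt N+1)$. Lemma 2(3) gives the stated inequality.

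If $L_{\rm OFF}$ is unbounded, then so is $L_{\rm Batch}$, and the error term is negligible. Finally, $\lfloor z\rfloor>z/2$ for $z\ge1$. Hence $\delta_{i,j}(s)<2/s$ and $R_n(s)<1+2n/s$. ∎

**Corollary 1.** *On every tree of depth $n$, the optimal relative throughput of deterministic online algorithms without speed-up is $1/R_n(1)$. For divisible lengths it equals $1/\min\{k,n+1\}$. Its infimum over all finite sets of lengths is $1/(2n+1)$.*

*Proof.* The first claim combines Theorems 1 and 2. For divisible lengths, every $\delta_{i,j}(1)$ equals $1$. In general $R_n(1)<2n+1$. Taking $\ell_1=1$ and $n$ further lengths in $(2-\varepsilon,2)$, for a small $\varepsilon>0$, gives $R_n(1)>1+n(2-\varepsilon)$. ∎

## 4 Limits in a scenario with speed-up

The adversary of Section 3 relies on ALG being unable to finish a long packet that it starts late. Speed-up removes this obstacle, so we need a different construction.

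The new adversary offers many groups of packets to a link that has time for only a few of them. It picks a group that ALG has neglected. It then lets all shorter packets catch up, and uses the next link to stop all longer ones. Since each group can itself be the output of such a construction, the losses accumulate.

Fix $s\ge1$, an integer $\beta>s$, and the divisible lengths $\ell_i=\beta^{i-1}$. We use a route $e_1,\dots,e_n$ and inject all packets at $e_1$. A link is *open at level $i$* if its errors are exactly $\ell_i$ apart. We need two facts.

- **(F1)** ALG cannot send a packet of type greater than $i$ over a link open at level $i$, because $\ell_{i+1}/s>\ell_i$.
- **(F2)** Let $M$ be a multiple of $\ell_i$. Any set of packets of types at most $i$ and of volume at least $M$ has a subset of volume exactly $M$. OFF can send this subset in time $M$ over a link open at level $i$.

For (F2), arrange the packets in non-increasing order of length. Each then starts at a multiple of its own length, so none straddles a multiple of $\ell_i$.

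Let $0\le m\le n/2$. An *$(m,\gamma)$-gadget* is an adversarial procedure with three positive integer parameters independent of $k$: a *width* $w$, a *spread* $\sigma$ and a *granularity* $g$. Its input consists of:

- a possibly randomized online algorithm ALG with speed-up $s$, and the patterns built so far;
- an interval $J$ of $w$ consecutive types;
- a *scale* $M$, which is a positive multiple of $g\ell_k$.

The gadget extends the patterns and the schedule of OFF for a finite time, without seeing the random choices of ALG. The extension must have the following properties.

- **(G1)** All new packets have types in $J$. At any time, every link is closed or open at a level at most $\max J$. The links $e_h$ with $h>2m$ stay closed.
- **(G2)** OFF carries a volume $V\in[M,\sigma M]$ of new packets across $e_{2m}$.
- **(G3)** The expected volume of new packets that ALG carries across $e_{2m}$ is at most $\gamma V$.

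A gadget is *exact* if $\sigma=1$. For $m=0$, "carried across $e_0$" means "injected". Injecting volume $M$ of one type, with all links closed, is therefore an exact $(0,1)$-gadget of width $1$.

We will run gadgets one after another on disjoint intervals of types, always from the highest interval to the lowest. By (G1) and (F1), *packets injected in one run cannot move during the later runs*. Also, since ALG is online, extending the patterns does not change the expected volumes that it has already sent.

**Lemma 6.** *If there is an $(m,\gamma)$-gadget of width at most $k$, with $m\ge1$, then every randomized online algorithm with speed-up $s$ has relative throughput at most $\gamma$.*

*Proof.* The adversary works in rounds. In each round it runs the gadget with some scale $M$. It then closes $e_1,\dots,e_{2m}$, and keeps the other links free of errors until OFF has delivered its volume $V$.

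Let $W$ be the volume injected in earlier rounds. At the end of the round, $\mathbb E L_{\rm ALG}\le W+\gamma V$ and $L_{\rm OFF}\ge V\ge M$. Choose the scales so that $W/M\to0$. ∎

**Lemma 7.** *Suppose that $2m+2\le n$ and that there is an exact $(m,\gamma)$-gadget of width $w$. Then, for every integer $q\ge1$, there is an $(m+1,\gamma')$-gadget of width $qw$, where*
$$\gamma'=\frac{\gamma q(q-1)+2s}{q(q+1)} .$$

*Proof.* Divide $J$ into intervals $J_1<\dots<J_q$ of $w$ types each. Run the given gadget with scale $M$ on $J_q,J_{q-1},\dots,J_1$, in this order. Let $P_a$ be the set of packets injected in the run on $J_a$.

For every $a$, OFF now has volume $M$ from $P_a$ waiting at $e_{2m+1}$. ALG has expected volume at most $\gamma M$ from $P_a$ there. No packet of $P_a$ has crossed this link. We continue with three steps, in each of which all links except the named one are closed.

*Step 1.* Open $e_{2m+1}$ at level $\max J$ for time $M$. Let $x_a$ be the expected volume from $P_a$ that ALG sends in this step. Since $\sum_a x_a\le sM$,
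$$\sum_{a=1}^q\bigl((a-1)\gamma M+x_a\bigr)\le\frac{q(q-1)}2\gamma M+sM=\sum_{a=1}^q\gamma' aM .$$
We can therefore fix an index $a$ such that
$$(a-1)\gamma M+x_a\le\gamma' aM.\tag{3}$$
This choice depends only on expectations. Being offline, OFF uses Step 1 to send its volume $M$ from $P_a$.

*Step 2.* If $a>1$, open $e_{2m+1}$ at level $\max J_{a-1}$ for time $(a-1)M$. OFF sends its volume $M$ from each of $P_1,\dots,P_{a-1}$.

*Step 3.* Open $e_{2m+2}$ at level $\max J_a$ for time $aM$. OFF forwards everything that it sent in Steps 1 and 2.

The schedule of OFF is feasible by (F2), and $V=aM\in[M,qM]$.

It remains to bound what ALG carries across $e_{2m+2}$. By (F1), nothing from $P_{a+1},\dots,P_q$ crosses this link. Packets of $P_a$ can reach it only in Step 1, so they contribute at most $x_a$ in expectation. Each of $P_1,\dots,P_{a-1}$ contributes at most $\gamma M$ in expectation. By (3), the total is at most $\gamma'V$.

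Property (G1) holds by construction. The spread is $q$, and the granularity is unchanged. ∎

To apply Lemma 7 repeatedly, we must make the resulting gadget exact.

**Lemma 8.** *If there is an $(m,\gamma)$-gadget, then for every $\varepsilon>0$ there is an exact $(m,(1+\varepsilon)\gamma)$-gadget.*

*Proof.* Let the given gadget have parameters $w,\sigma,g$, and put $K=\lceil\sigma/\varepsilon\rceil$. The new gadget has width $Kw$ and granularity $Kg$.

Divide $J$ into $K$ intervals of $w$ types each. Run the given gadget with scale $M/K$ on these intervals, from the highest downwards. Stop as soon as OFF has carried a total volume of at least $M$ across $e_{2m}$. This takes at most $K$ runs.

The total volume carried by OFF is at most $M+\sigma M/K\le(1+\varepsilon)M$. Hence ALG carries expected volume at most $(1+\varepsilon)\gamma M$. By (F2), the packets carried by OFF include a subset of volume exactly $M$. Let OFF omit all transmissions of the others. ∎

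**Theorem 3.** *For every $n\ge2$, $s\ge1$ and $\varepsilon>0$ there is a finite set of divisible lengths with the following property. On every tree of depth $n$, every randomized online algorithm with speed-up $s$ has relative throughput at most*
$$\frac{2s}{2s+\lfloor n/2\rfloor}+\varepsilon .$$
*The adversary is oblivious and injects packets only at the first node of a longest route.*

*Proof.* Put $\gamma_m=2s/(2s+m)$. We show by induction on $m\le\lfloor n/2\rfloor$ that there is an exact $(m,\gamma)$-gadget for every $\gamma>\gamma_m$. This holds for $m=0$, since $\gamma_0=1$.

For the inductive step, let $z=2s+m$ and $q=\lceil z\rceil$. Then
$$(z+1)\bigl(q(q-1)+z\bigr)-zq(q+1)=(q-z)(q-z-1)\le0 .$$
Consequently,
$$\frac{\gamma_m q(q-1)+2s}{q(q+1)}=\frac{2s}{z}\cdot\frac{q(q-1)+z}{q(q+1)}\le\frac{2s}{z+1}=\gamma_{m+1}.$$
The value $\gamma'$ in Lemma 7 is continuous in $\gamma$. So Lemmas 7 and 8 yield an exact $(m+1,\gamma'')$-gadget for every $\gamma''>\gamma_{m+1}$.

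Finally, take $m=\lfloor n/2\rfloor$ and $\gamma=\gamma_m+\varepsilon$. Let $k$ be the width of the resulting gadget, and apply Lemma 6. ∎

Together with Theorem 2, this determines the order of the loss.

**Corollary 2.** *Fix a tree of depth $n\ge2$ and a speed-up $s\ge1$. Let $\tau$ be the infimum, over finite sets of lengths, of the optimal relative throughput. Then*
$$1+\frac{\lfloor n/2\rfloor}{2s}\ \le\ \frac1\tau\ \le\ 1+\frac{2n}{s}.$$
*These bounds hold for deterministic and for randomized algorithms, and also when only divisible lengths are allowed.*

### 4.1 The speed-up needed for relative throughput 1

One application of Lemma 7 will show that speed-up $k$ can be necessary. To match this for divisible lengths, we reserve one unit of speed for each type. We arrange the reservations so that every type keeps up with OFF, wherever the next error falls.

Define words over the alphabet $\{1,\dots,k\}$ as follows. The word $\omega_1$ is the single letter $1$. For $i>1$, the word $\omega_i$ consists of $\rho_{i,i-1}$ copies of $\omega_{i-1}$ followed by the letter $i$. A letter $i$ stands for an *$i$-slot* of duration $\ell_i/k$.

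---

**Algorithm 2: Timetable** (run separately on every link, with speed-up $k$)

1. At time $0$, and at every error on the link, restart the sequence of slots $\omega_k\omega_k\omega_k\cdots$.
2. At the start of an $i$-slot, send a packet of type $i$ if there is one in the buffer. Otherwise leave the slot empty.

---

**Performance analysis of algorithm Timetable.** For each $j\le i$, the word $\omega_i$ contains $\ell_i/\ell_j$ letters $j$. It therefore lasts $i\ell_i/k$. In particular, $\omega_k$ lasts $\ell_k$. Call a slot *full* if it is not cut short by an error, and put $C_i=2\ell_k/\ell_i+1$.

**Lemma 9.** *Suppose that OFF completes $y$ packets of type $i$ on a link during $(u,t]$. Then at least $y-C_i$ full $i$-slots on this link start after $u$ and end by $t$.*

*Proof.* We first show that, in the absence of errors, the $b$-th $i$-slot ends within time $b\ell_i$ of a restart. This slot ends the $b$-th copy of $\omega_i$. For each $h>i$, that copy is preceded by at most $(b-1)\ell_i/\ell_h$ letters $h$. So the slot ends within time
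$$\frac{b\,i\,\ell_i}{k}+\frac{(k-i)(b-1)\ell_i}{k}\le b\ell_i .$$

Now cut $(u,t]$ at the errors. In a piece of duration $\theta$ other than the first, OFF completes at most $\lfloor\theta/\ell_i\rfloor$ packets of type $i$. Such a piece begins with a restart, so it has at least that many full $i$-slots.

If the first piece has duration $\theta$, then OFF completes at most $\theta/\ell_i+1$ packets of type $i$ in it. At least $\theta/\ell_k-2$ whole copies of $\omega_k$ start after $u$ and end in this piece. They contain at least $\theta/\ell_i-2\ell_k/\ell_i$ full $i$-slots. ∎

**Theorem 4.** *Consider any tree of depth at least two.*

1. *For any $k$ divisible lengths, Timetable with speed-up $k$ satisfies $L_{\rm Timetable}(t)\ge L_{\rm OFF}(t)-3k|E|\ell_k$ at all times. It therefore achieves relative throughput $1$.*
2. *For the lengths $1,k,\dots,k^{k-1}$ and any speed-up $1\le s<k$, every randomized online algorithm has relative throughput at most*
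$$1-\frac{2(k-s)}{k(k+1)}<1 .$$

*Proof.* For Part 1, fix a type $i$. Let $\Delta_e(t)$ be the number of packets of type $i$ completed on $e$ by time $t$ by OFF, minus the corresponding number for Timetable. Let $\mu_e$ be the number of links whose route to the root contains $e$, including $e$ itself. We prove by induction from the leaves that $\Delta_e(t)\le\mu_eC_i$ for all $t$.

Let $u\le t$ be the latest start of an empty $i$-slot on $e$. By time $u$, Timetable has completed on $e$ every packet of type $i$ that has reached this link in its execution. Injections are the same for both schedules. Applying the inductive hypothesis to the links that feed $e$ therefore gives $\Delta_e(u)\le(\mu_e-1)C_i$. If there is no such empty slot, take $u=0$, for which the same inequality holds.

Every full $i$-slot that starts after $u$ and ends by $t$ carries a packet. By Lemma 9,
$$\Delta_e(t)\le\Delta_e(u)+C_i\le\mu_eC_i .$$
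Summing over the links that enter the root, the deficit in delivered volume of type $i$ is at most $|E|C_i\ell_i\le3|E|\ell_k$. Summing over the types proves Part 1.

For Part 2, take $\beta=k>s$. Apply Lemma 7 with $q=k$ to the exact $(0,1)$-gadget of width $1$. The result is a $(1,\gamma')$-gadget of width $k$, with
$$\gamma'=\frac{k(k-1)+2s}{k(k+1)}=1-\frac{2(k-s)}{k(k+1)} .$$
Lemma 6 completes the proof. ∎

## 5 Conclusions

The constant guarantees known for one jammed link do not extend to routes. For deterministic algorithms without speed-up, the worst-case inverse of the relative throughput grows with every hop by exactly one for divisible lengths, and by exactly two for arbitrary lengths. Formula (1) gives its value for each particular set of lengths. From two hops on, no speed-up independent of the set of lengths gives relative throughput $1$.

Several questions remain open. The coefficients of $n/s$ in Corollary 2 differ by a constant factor, and we do not know the exact trade-off. The construction in Theorem 3 uses a rapidly growing number of lengths, so it would be interesting to find the joint dependence on $n$, $s$ and $k$. Finally, our adversaries treat the links separately. Better guarantees may be possible when all links suffer the same errors.
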